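# Averaging Under Interval Probabilities: A Short Proof of Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the probabilities of different situations are only known to lie in given intervals, a decision has many possible expected benefits. Yager and Kreinovich showed that six natural requirements, together with continuity, single out one way of averaging them. We give a short self-contained proof of their theorem. The difference between two averaging operations reduces to functions on a rectangle which vanish at the corners and preserve midpoints, and the largest absolute value of such a function is at most half of itself. No linear representation and no rational approximation are needed. The same proof shows that either continuity or the requirement that the average lie between the worst and the best benefit can be dropped. As in the original proof, intervals are added without truncation, so upper endpoints may exceed 1. We show that the theorem fails if such sums are forbidden or are cut off at 1.

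## 1 Introduction to the Problem

**Decision making under interval probabilities.** Suppose that a decision brings the benefit $c_j$ in situation $s_j$, $1\le j\le n$. With known probabilities $p_j$, it is judged by its expected benefit $p_1c_1+\ldots+p_nc_n$. If all we have is an interval $\mathbf p_j=[p_j^-,p_j^+]$ for each probability, we need a substitute for this number.

**The known answer.** Yager and Kreinovich [8] listed requirements on such a substitute and proved that exactly one rule meets them. This rule gives each situation its lower probability, shares the remaining probability in proportion to the widths of the intervals, and takes the expected benefit.

Their proof first uses the theorem on continuous solutions of Cauchy's functional equation to represent the rule by weights. It then computes these weights for rational endpoints, by cutting all intervals into small pieces of two kinds, and finally passes to the limit.

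**Main idea: compare two rules.** To prove uniqueness, we do not have to compute anything about a rule. We subtract one admissible rule from another and show that the largest discrepancy $M$ satisfies $M\le M/2$. The geometric reason is that every point of a rectangle is halfway between a corner and some point of the rectangle.

## 2 Formalization of the Problem

We consider a real-valued function $C$ of finite sequences $(\langle\mathbf p_1,c_1\rangle,\ldots,\langle\mathbf p_n,c_n\rangle)$. Intervals are added and halved endpoint by endpoint. The requirements below are those of [8], with the same numbers.

1. Exact probabilities give the usual expectation:
$$C(\langle[p_1,p_1],c_1\rangle,\ldots,\langle[p_n,p_n],c_n\rangle)=p_1c_1+\ldots+p_nc_n.\tag{1}$$

2. For two situations, one exact probability determines the other:
$$C(\langle[p_1,p_1],c_1\rangle,\langle\mathbf p_2,c_2\rangle)=C(\langle[p_1,p_1],c_1\rangle,\langle[1-p_1,1-p_1],c_2\rangle).\tag{2}$$

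3. Any two situations can be swapped:
$$C(\ldots,\langle\mathbf p_i,c_i\rangle,\ldots,\langle\mathbf p_j,c_j\rangle,\ldots)=C(\ldots,\langle\mathbf p_j,c_j\rangle,\ldots,\langle\mathbf p_i,c_i\rangle,\ldots).\tag{3}$$

4. The result lies between the worst and the best benefit:
$$\min_j c_j\le C(\langle\mathbf p_1,c_1\rangle,\ldots,\langle\mathbf p_n,c_n\rangle)\le\max_j c_j.\tag{4}$$

5. The result is additive in the benefits:
$$\begin{aligned}&C(\langle\mathbf p_1,c_1+c_1'\rangle,\ldots,\langle\mathbf p_n,c_n+c_n'\rangle)\\&\quad=C(\langle\mathbf p_1,c_1\rangle,\ldots,\langle\mathbf p_n,c_n\rangle)+C(\langle\mathbf p_1,c_1'\rangle,\ldots,\langle\mathbf p_n,c_n'\rangle).\end{aligned}\tag{5}$$

6. Situations with equal benefits can be merged:
$$C(\langle\mathbf p_1,c\rangle,\langle\mathbf p_2,c\rangle,\langle\mathbf p_3,c_3\rangle,\ldots)=C(\langle\mathbf p_1+\mathbf p_2,c\rangle,\langle\mathbf p_3,c_3\rangle,\ldots).\tag{6}$$

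## 3 Definitions and the Main Result

**Definition 1.** *For intervals $\mathbf p_j=[p_j^-,p_j^+]$ with $0\le p_j^-\le p_j^+$, $1\le j\le n$, put*
$$\Sigma^-=\sum_j p_j^-,\qquad \Sigma^+=\sum_j p_j^+,\qquad \Delta=\Sigma^+-\Sigma^-.$$
*We call $[\Sigma^-,\Sigma^+]$ the total of the sequence. The sequence is consistent if its total contains 1, that is, if some values $p_j\in\mathbf p_j$ add up to 1.*

**Definition 2.** *An averaging operation is a real-valued function $C$, defined on all finite sequences of pairs $\langle\mathbf p_j,c_j\rangle$ with consistent intervals and real benefits, which satisfies (1)–(6) and is continuous for each $n$.*

**Theorem** (Yager and Kreinovich [8])**.** *The formula*
$$C(\langle\mathbf p_1,c_1\rangle,\ldots,\langle\mathbf p_n,c_n\rangle)=\widetilde p_1c_1+\ldots+\widetilde p_nc_n,\tag{7}$$
*where*
$$\widetilde p_j=(1-\lambda)\,p_j^-+\lambda\, p_j^+,\qquad \lambda=\frac{1-\Sigma^-}{\Sigma^+-\Sigma^-},\tag{8}$$
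*defines an averaging operation, and there is no other. (If $\Delta=0$, all intervals are degenerate, and we take $\lambda=0$.)*

The proof, which occupies Appendix 1, also gives the following.

**Corollary.** *Let a function on the same domain satisfy (1), (2), (3), (5), and (6). If it is continuous for each $n$, or if it satisfies (4), then it is given by (7)–(8).*

*Comments.*

- In [8], inequality (4) is displayed for degenerate intervals, but it is explained and used for arbitrary ones. Our proof of the Theorem covers both readings, since it verifies the general form and uses neither form for uniqueness. The Corollary refers to the general form.

- In [8], interval probabilities are introduced as subintervals of $[0,1]$. However, the sum in (6) can leave $[0,1]$, and the proof in [8] applies (2) to the interval $[0,\Delta]$ however large $\Delta$ is (see formula (16) there). Definition 1 makes this usage explicit. It gives the smallest domain which contains the original sequences and is closed under merging, since each of our intervals is a sum of subintervals of $[0,1]$.

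The two obvious ways of staying inside $[0,1]$ both make the Theorem false, as we check in Appendix 2.

**Proposition.** *Suppose that only subintervals of $[0,1]$ are allowed in Definition 2.*

- *(a) If (6) is required only when $\mathbf p_1+\mathbf p_2\subseteq[0,1]$, there is more than one averaging operation.*
- *(b) If the sum in (6) is replaced by $(\mathbf p_1+\mathbf p_2)\cap[0,1]$, there is none.*

## 4 Relation with other approaches

### 4.1 The original proof

The only earlier proof of the Theorem that we know is the one in [8]. We keep its observation that (2) settles the two-situation problems to which merging leads.

That proof passes from rational to real numbers twice: for the benefits, inside the cited theorem on Cauchy's equation, and then for the endpoints. We avoid the first passage by treating each benefit as a fixed parameter, so we never need to show that $C$ is linear. The inequality $M\le M/2$ replaces the second passage, together with the common denominator, the long list of pieces, and the equations for their weights. The only fact from analysis that we quote for uniqueness is that a continuous function on a closed rectangle is bounded.

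### 4.2 Proportional division and functional equations

**Merging.** In the theory of dividing a resource among claimants, proportional rules are characterized by immunity to merging, splitting, or reallocating claims. See O'Neill [7], Chun [4], and, for vector-valued claims, Ju, Miyagawa, and Sakai [6]. Related allocation theorems appear in [2]. From this literature we borrow the device of merging all participants but one and thereby obtaining a functional equation.

To reach the Theorem by the standard argument of that theory, one would extract weights from one Cauchy equation, solve a second one for these weights, and then identify the coefficients. The proof below needs none of these three steps.

**Halving.** Subtracting a known solution and examining the maximum of the remainder is also a classical device. It appears, for example, in Herglotz's trick for the cotangent series [3], and it is close to the usual proof that a locally bounded additive function is linear (see [1] for this theory). Our contribution is to arrange the problem so that one such step proves the whole uniqueness statement. No result from these sources is used.

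### 4.3 The intersection probability

Cuzzolin [5] studies the distribution (8) under the name *intersection probability*. He obtains it by postulating that each situation receives the same fraction of its interval. In the Theorem, this is a conclusion.

## References

[1] J. Aczél and J. Dhombres, *Functional Equations in Several Variables*, Cambridge University Press, Cambridge, 1989.

[2] J. Aczél, C. T. Ng, and C. Wagner, "Aggregation theorems for allocation problems", *SIAM J. Algebraic and Discrete Methods*, 1984, Vol. 5, No. 1, pp. 1–8.

[3] M. Aigner and G. M. Ziegler, *Proofs from THE BOOK*, Springer, Berlin, 1998, chapter "Cotangent and the Herglotz trick".

[4] Y. Chun, "The proportional solution for rights problems", *Mathematical Social Sciences*, 1988, Vol. 15, pp. 231–246.

[5] F. Cuzzolin, *The intersection probability: betting with probability intervals*, arXiv:2201.01729, 2022.

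[6] B.-G. Ju, E. Miyagawa, and T. Sakai, "Non-manipulable division rules in claim problems and generalizations", *Journal of Economic Theory*, 2007, Vol. 132, pp. 1–26.

[7] B. O'Neill, "A problem of rights arbitration from the Talmud", *Mathematical Social Sciences*, 1982, Vol. 2, pp. 345–371.

[8] R. R. Yager and V. Kreinovich, "Decision making under interval probabilities", *Int. J. Approx. Reasoning*, 1999, Vol. 22, pp. 195–215.

## Appendix 1: Proof of the Theorem

**Existence.** Consistency gives $0\le\lambda\le1$, so $\widetilde p_j\in\mathbf p_j$. Also, $\sum_j\widetilde p_j=\Sigma^-+\lambda\Delta=1$. These two facts give (1), (2), and (4). Properties (3) and (5) are immediate. Merging leaves $\lambda$ unchanged and hence adds the two weights, which gives (6). Continuity is clear where $\Delta>0$, and at points with $\Delta=0$ it follows from $p_j^-\le\widetilde p_j\le p_j^+$.

**Uniqueness.** Let $D$ be the difference of two averaging operations. It satisfies (3), (5), and (6). We show that $D=0$ on all sequences with a fixed total $[\Sigma^-,\Sigma^+]\ni1$. We may assume $n\ge2$, since by (6) we can append $\langle[0,0],c_1\rangle$ to a one-term sequence.

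All intervals of such sequences belong to the set
$$R=\{[x,x+y]:\ 0\le x\le\Sigma^-,\ 0\le y\le\Delta\},$$
which we view as a rectangle, possibly degenerate, with coordinates $x,y$. Each $\mathbf p\in R$ has a complement $\overline{\mathbf p}=[\Sigma^--p^-,\Sigma^+-p^+]\in R$. Put
$$d_c(\mathbf p)=D(\langle\mathbf p,c\rangle,\langle\overline{\mathbf p},0\rangle).$$
By (5), $d_0=0$.

1\. *The functions $d_c$ determine $D$.* By (5), the value of $D$ is a sum of $n$ values, in the $j$-th of which all benefits except $c_j$ are replaced by 0. In that term, merge all situations except the $j$-th, using (3) and (6). This gives
$$D(\langle\mathbf p_1,c_1\rangle,\ldots,\langle\mathbf p_n,c_n\rangle)=d_{c_1}(\mathbf p_1)+\ldots+d_{c_n}(\mathbf p_n).\tag{9}$$

2\. *Each $d_c$ preserves midpoints.* Let $\mathbf p,\mathbf q\in R$ and $\mathbf m=(\mathbf p+\mathbf q)/2$. By (6) and (9),
$$d_c(\mathbf m)=D(\langle\mathbf p/2,c\rangle,\langle\mathbf q/2,c\rangle,\langle\overline{\mathbf m},0\rangle)=d_c(\mathbf p/2)+d_c(\mathbf q/2).$$
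The case $\mathbf q=\mathbf p$ shows that $d_c(\mathbf p/2)=d_c(\mathbf p)/2$ for every $\mathbf p\in R$. Hence
$$d_c(\mathbf m)=\frac{d_c(\mathbf p)+d_c(\mathbf q)}2.\tag{10}$$

3\. *Each $d_c$ is zero.* At a corner $\mathbf p$ of $R$ we have $y=0$ or $y=\Delta$, so $\mathbf p$ or $\overline{\mathbf p}$ is degenerate. Then (1)–(3) prescribe the same value to both operations, so $d_c(\mathbf p)=0$.

Every $\mathbf m\in R$ is the midpoint of a corner $\mathbf p$ and a point $\mathbf q\in R$. Indeed, a coordinate $t\in[0,L]$ is the midpoint of $0$ and $2t$ if $t\le L/2$, and of $L$ and $2t-L$ otherwise.

By continuity, $M=\sup_R|d_c|$ is finite. By (10),
$$|d_c(\mathbf m)|=\frac{|d_c(\mathbf q)|}{2}\le\frac M2\qquad\text{for every }\mathbf m\in R.$$
Thus $M\le M/2$, so $M=0$, and (9) gives $D=0$. ∎

**Proof of the Corollary.** Let $D$ be the difference between the given function and the operation (7). The uniqueness argument did not use (4), and it used continuity only to get $M<\infty$. If (4) holds instead, then $d_c(\mathbf p)$ is a difference of two numbers between $0$ and $c$, so $M\le|c|$. ∎

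## Appendix 2: Proof of the Proposition

(a) The restriction of (7)–(8) is one averaging operation. To get another, keep the weights (8) when $\Delta\le1$, and for $\Delta\ge1$ use
$$\widehat p_j=\frac{p_j^-}{\Delta}+\left(1-\frac{\Sigma^-}{\Delta}\right)\frac{p_j^+-p_j^-}{\Delta}.$$
The two formulas agree at $\Delta=1$, so the resulting function is continuous. The weights are nonnegative and sum to 1, which gives (4). They add under merging, which gives (6), and (3) and (5) are immediate. For subintervals of $[0,1]$, conditions (1) and (2) involve only sequences with $\Delta\le1$, so they still hold. However, for the intervals $[\tfrac12,\tfrac12],[0,1],[0,1]$ we get $\widehat p_1=\tfrac14$, while $\widetilde p_1=\tfrac12$.

(b) Take $n$ copies of $[0,1]$, with benefit 1 in $k$ situations and benefit 0 in the others. By (3), (4), and (5), the value of $C$ must be $k/n$. Truncated merging turns the case $n=3$, $k=2$ into the case $n=2$, $k=1$. This would give $2/3=1/2$, a contradiction. ∎
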